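\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\LL}{\mathbb L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lloc}{L^2_{\rm loc}}

\begin{document}

\title{Mean-field stochastic linear quadratic control problem with unbounded random coefficients}
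\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the mean-field stochastic linear quadratic (MFSLQ) control problem with random coefficients that are bounded only along each path. The state weights are nonnegative, the control weight is positive definite with pathwise bounded inverse, and the mean-field weight has a bounded first moment and arbitrary sign. For uniformly bounded coefficients, Xiong and Xu represented the optimal control by freezing the mean and introducing a deterministic Lagrange multiplier. We prove that this method needs only two properties of the frozen problem: a control of finite cost exists for all data, and every state of finite cost is integrable as an $L^2(0,T)$-valued random variable. The second property alone makes the expectation map compact, so that a finite infimum is attained. Under both properties, and when the infimum is finite, the optimal pairs are exactly those generated by the solutions of a deterministic Fredholm system of index zero. If some linear feedback has finite cost, they are expressed through the minimal solution of the stochastic Riccati equation. We verify the assumptions for three classes of unbounded coefficients, and show by counterexamples that neither property can be dropped.
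\end{abstract}

\noindent{\bf Keywords}: Extended Lagrange multiplier method, mean-field control, linear quadratic control, unbounded random coefficient, Fredholm operator, Riccati equation.

\noindent{\bf AMS Subject Classification}: 49N10, 60H10, 93E20.

\section{Introduction}

Fix a horizon $T>0$ and a real Brownian motion $W$ on a complete probability space $(\Omega,\cF,\mathbb P)$, and write $\{\cF_t\}$ for the augmented filtration of $W$. The system to be controlled is
\begin{equation}\label{state}
\begin{cases}
dX=[AX+A_1\EE X+Bu]\,ds+[CX+C_1\EE X+Du]\,dW,\quad s\in[0,T],\\
X(0)=x,
\end{cases}
\end{equation}
and the cost is
\begin{equation}\label{cost}
J(X,u)=\EE\Big\{\int_0^T\big(\ip{QX}{X}+\ip{Q_1\EE X}{\EE X}+\ip{Ru}{u}\big)ds+\ip{GX(T)}{X(T)}\Big\}.
\end{equation}
The state takes values in $\RR^n$ and the control in $\RR^m$. The matrix $G$ is $\cF_T$-measurable, and the other coefficients are progressively measurable matrix processes.

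We do not assume that the coefficients are bounded. Equation (\ref{state}) may then have no solution for a given control, so we work with pairs. Call $(X,u)$ \emph{admissible} if $u$ is progressively measurable with $\int_0^T|u|^2ds<\infty$ a.s., $X$ is continuous and adapted, $X(s)$ is integrable for a.e.\ $s$ with $\int_0^T|\EE X|^2ds<\infty$, equation (\ref{state}) holds, and $J(X,u)$ is finite. Let $\cA(x)$ be the set of admissible pairs.

\medskip
{\bf Problem (MFSLQ)}: {\em Determine $V(x)=\inf\{J(X,u):(X,u)\in\cA(x)\}$, and find the pairs that attain it.} Here $\inf\emptyset=+\infty$.
\medskip

Without mean-field terms, the problem with bounded random coefficients goes back to Bismut \cite{Bis}. Its matrix Riccati equation was solved by Tang \cite{Tang}. Nonhomogeneous terms were treated by Kohlmann and Tang \cite{KT}, and indefinite weights by Sun, Xiong and Yong \cite{SXY}. With mean-field terms and deterministic coefficients, the problem was solved by Yong \cite{Yong}. Pham \cite{Pham} and Mei, Wei and Yong \cite{MWY} allowed random coefficients that are adapted to the filtration on which the mean is conditioned.

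The work closest to ours is that of Xiong and Xu \cite{XX}. They consider (\ref{state})--(\ref{cost}) with uniformly bounded coefficients, $Q,Q_1,G\ge0$ and $R\ge\delta I$. They replace $\EE X$ by a deterministic function $\al$, and relax the constraint $\EE X=\al$ by a deterministic function $\la$, the extended Lagrange multiplier (ELM). Their main theorem \cite[Theorem 2.10]{XX} identifies the optimal control with that of the relaxed problem for suitable $(\al,\la)$.

Several extensions have followed. Tang and Xiong \cite{TX} added jumps and the mean of the control, and Xiong, Xu and Yang \cite{XXY} studied backward systems. Shao, Xu and Zhang \cite{SXZ} treated a terminal mean-field cost. Wei and Yong \cite{WY} recently developed a closed-loop theory for coefficients that are bounded operators on spaces of square integrable processes. In \cite{XX,TX,SXZ,WY} the matrices $A,B,C,D,Q,R,G$ are bounded uniformly in $\omega$. This excludes Gaussian factors and the usual stochastic volatility models. Unbounded coefficients have been studied in special situations, such as mean-variance portfolio selection \cite{Shen}, but we know of no theory that covers them for Problem (MFSLQ).

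We extend the theorem of Xiong and Xu to coefficients that are bounded only along each path, with $Q,G\ge0$, $R>0$, and no sign condition on $Q_1$; see (H1) below. Uniform boundedness is replaced by two qualitative conditions on the frozen problem: states of finite cost are integrable (H2), and a control of finite cost exists (H3). The contributions are the following.
\begin{itemize}
\item Under (H1) and (H2), the map that sends a trajectory to its mean is compact, and a finite value is always attained.
\item Under (H1)--(H3), every optimal pair has a square integrable multiplier. The pairs $(\al,\la)$ are the solutions of a Fredholm system of the second kind. This improves on \cite{XX} even for bounded coefficients, since $\la$ is obtained there from an equation of the first kind; see Remark \ref{compare}.
\item The conditions are verified for three classes of unbounded coefficients. In one of them the uncontrolled state need not be integrable. In another, only second moments of $A_1,B,C_1$ are required, and we show that the exponent $2$ cannot be lowered. In particular, neither (H2) nor (H3) can be dropped.
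\end{itemize}

The relaxation is that of \cite{XX}. The proofs there start from square integrable solutions of the mean-field state and adjoint equations, which are not available here. Instead we take the cost itself as a Hilbert norm and deduce compactness from uniform integrability. Two classical ideas enter. Weakly compact subsets of $L^1$ are uniformly integrable \cite{DU}, and a constraint whose range has finite codimension admits multipliers \cite{LY}. As an auxiliary step we construct the minimal solution of the Riccati equation from Tang's theorem. The monotone approximation used for this is familiar from infinite horizon problems \cite{GM}.

Section \ref{s2} states the results. Section \ref{s3} proves compactness and existence. Section \ref{s4} solves the relaxed problem, and Section \ref{s5} determines the optimal mean and the multiplier. Section \ref{s6} treats the concrete classes and the counterexamples, and Section \ref{s7} concludes. The letter $K$ denotes constants that may change from line to line.

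\section{Main results}\label{s2}

We use the following notation.
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm of a vector and the operator norm of a matrix.
\item $\LL^2=L^2([0,T];\RR^n)$, with norm $\|\cdot\|$ and inner product $\ip{\cdot}{\cdot}_{\LL^2}$.
\item $\Lloc$ is the space of progressively measurable processes $F$, of the appropriate size, with $\int_0^T|F|^2ds<\infty$ a.s.
\item $\|F\|_\infty=\operatorname{ess\,sup}_{s\in[0,T]}|F(s)|$. This is a random variable.
\end{itemize}
The standing assumption is:
\begin{itemize}
\item[\bf(H1)] The weights are symmetric, $Q\ge0$, $G\ge0$ and $R>0$. We have $\|F\|_\infty<\infty$ a.s.\ for $F=A,A_1,B,C,C_1,D,Q,R,R^{-1}$, and $\operatorname{ess\,sup}_s\EE|Q_1(s)|<\infty$.
\end{itemize}
The pathwise bounds hold, for instance, for all continuous coefficients with $R>0$. We put $\bar Q(s)=\EE Q_1(s)$.

For a triple $z=(x,\al,u)\in\RR^n\times\LL^2\times\Lloc$, let $X^z$ solve the frozen equation
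\begin{equation}\label{frozen}
dX=[AX+Bu+A_1\al]\,ds+[CX+Du+C_1\al]\,dW,\qquad X(0)=x.
\end{equation}
Recall that a linear SDE has a unique continuous solution when its drift coefficients are pathwise integrable and its diffusion coefficients are pathwise square integrable. Its fundamental matrix is then invertible. Define
\begin{gather*}
\cE(z)=\EE\Big\{\int_0^T\big(\ip{QX^z}{X^z}+\ip{Ru}{u}\big)ds+\ip{GX^z(T)}{X^z(T)}\Big\}\in[0,\infty],\\
\cH=\{z:\cE(z)<\infty\},\qquad \|z\|_\cH^2=|x|^2+\|\al\|^2+\cE(z).
\end{gather*}
The next two conditions replace uniform boundedness.
\begin{itemize}
\item[\bf(H2)] $\EE\big(\int_0^T|X^z|^2ds\big)^{1/2}<\infty$ for every $z\in\cH$.
\item[\bf(H3)] For every $(x,\al)\in\RR^n\times\LL^2$ there is $u$ such that $(x,\al,u)\in\cH$.
\end{itemize}
A further condition is used only for the Riccati representation.
\begin{itemize}
\item[\bf(H4)] There is an $\RR^{m\times n}$-valued $\Theta_0\in\Lloc$ such that, for $\al=0$ and every $x$, the feedback $u=\Theta_0X$ in (\ref{frozen}) gives $(x,0,u)\in\cH$.
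\end{itemize}

The following lemma is the basis of the paper.

\begin{lemma}\label{compact}
Assume (H1) and (H2). Then $\cH$ is a Hilbert space, and $\cM z=\EE X^z(\cdot)$ defines a compact linear operator $\cM:\cH\to\LL^2$.
\end{lemma}

We identify $\cA(x)$ with $\{z=(x,\al,u)\in\cH:\cM z=\al\}$. The cost is the restriction to this set of the bounded quadratic form
\[
J(z)=\cE(z)+\ip{\bar Q\al}{\al}_{\LL^2},\qquad z\in\cH.
\]
The symmetric bilinear forms of $\cE$ and $J$ are written $\cE(z,h)$ and $J(z,h)$.

\begin{theorem}\label{exist}
Assume (H1) and (H2). If $V(x)$ is finite, then $J\ge0$ on $\cA(0)$ and an optimal pair exists. If $\bar Q\ge0$ and $\cA(x)\ne\emptyset$, then there is exactly one optimal control.
\end{theorem}

Following \cite{XX}, we now relax the constraint $\cM z=\al$.

\medskip
{\bf Problem 1}: Given $x\in\RR^n$ and $\al,\la\in\LL^2$, minimize
\[
J(z)+2\ip{\la}{\cM z-\al}_{\LL^2}
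\]
over all $u$ such that $z=(x,\al,u)\in\cH$.
\medskip

Condition (H3) says that this problem always has a candidate. Condition (H2) ensures that its objective is defined.

\begin{lemma}\label{relaxed}
Assume (H1)--(H3). Problem 1 has a unique solution $z(x,\al,\la)$, which is a bounded linear function of $(x,\al,\la)$.
\end{lemma}

We denote the state and control of $z(x,\al,\la)$ by $X_{\al,\la}$ and $u_{\al,\la}$. To compute them, consider the stochastic Riccati equation
\begin{equation}\label{SRE}
\begin{cases}
d\Sigma=-\big[\Sigma A+A^\top\Sigma+\Psi C+C^\top\Psi+C^\top\Sigma C+Q-L^\top\Lambda^{-1}L\big]ds+\Psi\,dW,\\
\Sigma(T)=G,
\end{cases}
\end{equation}
with the notation
\[
\Lambda=R+D^\top\Sigma D,\qquad L=B^\top\Sigma+D^\top\Psi+D^\top\Sigma C,\qquad \Theta=-\Lambda^{-1}L.
\]
By a \emph{solution} we mean a pair of symmetric matrix processes with $\Sigma\ge0$ continuous and adapted, and $\Psi\in\Lloc$. Then $\Theta\in\Lloc$. A solution is \emph{minimal} if its first component lies below that of every solution.

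\begin{lemma}\label{riccati}
Assume (H1). Equation (\ref{SRE}) has a solution if and only if (H4) holds. In that case it has a minimal solution, and for it $\ip{\Sigma(0)x}{x}=\min_u\cE(x,0,u)$.
\end{lemma}

For the minimal solution put $\widehat A=A+B\Theta$ and $\widehat C=C+D\Theta$. Let $\Phi$ solve $d\Phi=\widehat A\Phi\,ds+\widehat C\Phi\,dW$, $\Phi(0)=I$.

\begin{lemma}\label{feedback}
Assume (H1)--(H4), and fix $\al,\la\in\LL^2$. Choose any $z=(x,\al,u)\in\cH$ and set
\begin{equation}\label{phi}
\begin{aligned}
\phi(t)={}&(\Phi(t)^\top)^{-1}\EE\Big[\Phi(T)^\top GX^z(T)+\int_t^T\Phi^\top\big(QX^z+\Theta^\top Ru+\la\big)ds\,\Big|\,\cF_t\Big]\\
&-\Sigma(t)X^z(t).
\end{aligned}
\end{equation}
Then $\phi$ is well defined and does not depend on $(x,u)$. For some $\psi\in\Lloc$,
\begin{equation}\label{BSDE}
d\phi=-\big[\widehat A^\top\phi+\widehat C^\top\psi+\widehat Q\al+\la\big]ds+\psi\,dW,\qquad\phi(T)=0,
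\end{equation}
where $\widehat Q=\Sigma A_1+\Psi C_1+\widehat C^\top\Sigma C_1$. The solution of Problem 1 is given by
\begin{equation}\label{u}
u_{\al,\la}=\Theta X_{\al,\la}-\Lambda^{-1}\big(B^\top\phi+D^\top\psi+D^\top\Sigma C_1\al\big).
\end{equation}
Moreover, $Y=\Sigma X_{\al,\la}+\phi$ and some $Z\in\Lloc$ satisfy
\begin{equation}\label{FBSDE}
\begin{cases}
dY=-[A^\top Y+C^\top Z+QX_{\al,\la}+\la]\,ds+Z\,dW,\quad Y(T)=GX_{\al,\la}(T),\\
Ru_{\al,\la}+B^\top Y+D^\top Z=0.
\end{cases}
\end{equation}
\end{lemma}

It remains to select $\al$ and $\la$. Under (H1)--(H3), define bounded operators $\cP,\cN:\RR^n\to\LL^2$ and $\cL_1,\cL_2,\cL_3:\LL^2\to\LL^2$ by
\begin{align*}
\cM z(x,\al,\la)&=\cP x+\cL_1\la+\cL_2\al,\\
\ip{\cN x}{\be}_{\LL^2}&=\cE\big(z(x,0,0),z(0,\be,0)\big),\\
\ip{\cL_3\al}{\be}_{\LL^2}&=\cE\big(z(0,\al,0),z(0,\be,0)\big)+\ip{\bar Q\al}{\be}_{\LL^2}.
\end{align*}
Under (H4), all five are computed from trajectories generated by (\ref{u}).

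\medskip
{\bf Problem 2}: Find $(\al,\la)\in\LL^2\times\LL^2$ such that
\begin{equation}\label{system}
\begin{cases}
\al=\cP x+\cL_2\al+\cL_1\la,\\
\la=\cN x+\cL_3\al+\cL_2^*\la.
\end{cases}
\end{equation}

We can now state the main theorem.

\begin{theorem}\label{main}
Assume (H1)--(H3), and let $x\in\RR^n$.
\begin{itemize}
\item[(i)] The operators $\cL_1$ and $\cL_2$ are compact, and (\ref{system}) is a Fredholm equation of index zero on $\LL^2\times\LL^2$.
\item[(ii)] $V(x)$ is finite if and only if $J\ge0$ on $\cA(0)$ and (\ref{system}) is solvable. If $\bar Q\ge0$, then (\ref{system}) is solvable if and only if $\cA(x)\neq\emptyset$.
\item[(iii)] Let $V(x)$ be finite. The optimal pairs are exactly the pairs $(X_{\al,\la},u_{\al,\la})$ with $(\al,\la)$ a solution of (\ref{system}). The same pair is obtained if $\la$ is replaced by any solution of the first equation for this $\al$.
\item[(iv)] Let $V(x)$ be finite and let (H4) hold. Then the optimal controls have the form (\ref{u}) and satisfy (\ref{FBSDE}). For every solution of (\ref{system}),
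\[
V(x)=\ip{\Sigma(0)x}{x}+\ip{\cN x}{\al}_{\LL^2}+\ip{\cP x}{\la}_{\LL^2}.
\]
\end{itemize}
\end{theorem}

The next theorem gives conditions on the coefficients themselves. We say that a process $F$ \emph{has all moments} if $\EE\|F\|_\infty^p<\infty$ for every $p<\infty$, and likewise for $G$. Let $\kappa(s)$ be the positive part of the largest eigenvalue of $\frac12(A+A^\top)+5C^\top C$.

\begin{theorem}\label{classes}
Assume (H1) and one of the following.
\begin{itemize}
\item[(a)] $A,C,D,Q,R^{-1},G$ are uniformly bounded, and
\[
\EE\int_0^T(|A_1|^2+|B|^2)ds<\infty,\qquad \operatorname*{ess\,sup}_s\EE|C_1(s)|^2<\infty.
\]
\item[(b)] $A_1,B,C_1,D,Q,R^{-1},G$ have all moments, and $\EE\exp(p\int_0^T\kappa\,ds)<\infty$ for every $p<\infty$.
\item[(c)] $D=0$, the matrices $Q$ and $BB^\top$ are invertible, and $A$, $A_1$, $B$, $(BB^\top)^{-1}$, $C$, $C_1$, $Q$, $Q^{-1}$, $R$, $G$ have all moments.
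\end{itemize}
Then (H2)--(H4) hold, and $\cA(x)\ne\emptyset$ for every $x$. If also $\bar Q\ge0$, then (\ref{system}) has exactly one solution, and this solution yields the unique optimal pair.
\end{theorem}

Class (a) contains the setting of \cite{XX}. Class (b) allows $A,A_1,B,C_1,D$ to be continuous Gaussian processes when $C$ is bounded. Class (c) requires no exponential moment. It contains the scalar problem
\[
dX=(W^4X+\EE X+u)\,ds,\qquad X(0)=1,\qquad J=\EE\int_0^T(X^2+u^2)\,ds.
\]
Here the state equation has no solution with $u=0$ and $\EE X\in\LL^2$. Indeed, such a solution would satisfy $X(t)\ge\frac12\exp\int_0^tW^4ds$ for small $t$. This is not integrable, because $\int_0^tW^4ds\ge t^{-3}(\int_0^tW\,ds)^4$.

\begin{theorem}\label{sharp}
Let $n=m=1$, $T=2$ and $x=1$. Each of the following occurs for data that satisfy (H1), (H4), $Q_1\ge0$, $\cA(x)\neq\emptyset$, and condition (a) with the exponent $2$ replaced by any $p\in[1,2)$.
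\begin{itemize}
\item[(i)] (H3) holds, only $B$ is unbounded, and no optimal pair exists.
\item[(ii)] (H2) holds, only $A_1$ is unbounded, and there is a unique optimal pair. Its control does not solve Problem 1 for any $(\al,\la)$. The same can happen with $C_1$ in place of $A_1$.
\end{itemize}
\end{theorem}

Proposition \ref{necessary} gives a general sense in which (H3) is necessary up to finitely many dimensions.

\begin{remark}\label{compare}
Under the assumptions of \cite{XX}, $\cH$ consists of all triples with $\EE\int_0^T|u|^2ds<\infty$. The control $u_{\al,\la}$ is then the one considered there, and the first equation of (\ref{system}) is \cite[(2.10)]{XX}. So Theorem \ref{main}(iii) recovers the representation in \cite[Theorem 2.10]{XX}, with (\ref{system}) in place of their equation for the optimal mean.

Their equation is formed by solving \cite[(2.10)]{XX} for $\la$ at every attainable mean $\al$. Since $\cL_1$ is compact, this is an equation of the first kind, and it can be unsolvable. For example, take $n=m=1$, $B=Q=R=1$, and all other coefficients zero. Every $\EE X_{\al,\la}$ is then continuously differentiable, while an attainable mean may have a corner. System (\ref{system}) does not invert $\cL_1$, and its solvability is part of our conclusion.
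\end{remark}

\section{Existence of an optimal pair}\label{s3}

Call a nondecreasing sequence of stopping times \emph{exhaustive} if almost surely it equals $T$ from some index on. Any finite family of continuous adapted processes on $[0,T]$ is bounded up to each term of a suitable exhaustive sequence.

Let $\rho$ be the sum of the norms of the nine processes listed in (H1), and put
\[
\sigma_k=\inf\Big\{t:\operatorname*{ess\,sup}_{s\le t}\rho(s)>k\Big\}\wedge T.
\]
This sequence is exhaustive, and $\rho\le k$ a.e.\ on $[0,\sigma_k]$. In particular $R\ge k^{-1}I$ there. The usual estimate for SDEs with bounded coefficients gives
\begin{equation}\label{local}
\EE\sup_{t\le\sigma_k}|X^z(t)|^2\le K_k\Big(|x|^2+\|\al\|^2+\EE\int_0^T\ip{Ru}{u}ds\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{compact}]
\emph{Step 1: completeness and boundedness.}
Let $z_j=(x_j,\al_j,u_j)$ be a Cauchy sequence in $\cH$. Then $x_j\to x$, $\al_j\to\al$, and $R^{1/2}u_j\to R^{1/2}u$ in $L^2(ds\otimes d\mathbb P)$ for some progressively measurable $u$. By (H1), $u\in\Lloc$. Put $z=(x,\al,u)$. By (\ref{local}), $X^{z_j}\to X^z$ uniformly on $[0,T]$ in probability. Fatou's lemma gives $\cE(z-z_j)\le\liminf_l\cE(z_l-z_j)$. Hence $z\in\cH$ and $z_j\to z$.

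By (H2), $z\mapsto X^z$ maps $\cH$ into $L^1(\Omega;\LL^2)$. By (\ref{local}) its graph is closed. Therefore
\begin{equation}\label{L1}
\|\cM z\|\le\EE\|X^z\|\le K\|z\|_\cH.
\end{equation}

\emph{Step 2: uniform integrability.}
Let $F_k=\{\sigma_k=T\}$. We claim that the nonincreasing sequence
\[
\delta_k=\sup_{\|z\|_\cH\le1}\EE\big[1_{F_k^c}\|X^z\|\big]
\]
tends to zero. Suppose instead that $\delta_k>2\ep>0$ for all $k$. For each fixed $z$, the expectation above tends to zero as $k\to\infty$. So we can choose inductively $k_1<k_2<\cdots$ and $z_j$ in the unit ball such that
\[
\EE\big[1_{F_{k_j}^c}\|X^{z_j}\|\big]>2\ep,\qquad \EE\big[1_{F_{k_{j+1}}^c}\|X^{z_j}\|\big]<\ep.
\]
The events $F_{k_{j+1}}\setminus F_{k_j}$ are disjoint. It follows that $\EE\max_{j\le N}\|X^{z_j}\|\ge N\ep$.

Let $\operatorname{Av}$ denote the average over all signs $r\in\{-1,1\}^N$. For vectors $v_1,\dots,v_N$ in $\LL^2$ we have $v_i=\operatorname{Av}(r_i\sum_jr_jv_j)$, and so $\max_i\|v_i\|\le\operatorname{Av}\|\sum_jr_jv_j\|$. Since $\cH$ is a Hilbert space, (\ref{L1}) gives
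\[
N\ep\le\operatorname{Av}\EE\Big\|\sum_{j\le N}r_jX^{z_j}\Big\|
\le K\Big(\operatorname{Av}\Big\|\sum_{j\le N}r_jz_j\Big\|_\cH^2\Big)^{1/2}\le K\sqrt N.
\]
This fails for large $N$, which proves the claim.

\emph{Step 3: compactness.}
Put $(\cM_kz)(t)=\EE[1_{F_k}X^z(t)]$. By (\ref{local}), $|(\cM_kz)(t)|\le K_k^{1/2}\|z\|_\cH$ for all $t$. If $z_j\to0$ weakly, then $\cM_kz_j\to0$ pointwise and boundedly, hence in $\LL^2$. So $\cM_k$ is compact. The operator norm of $\cM-\cM_k$ is at most $\delta_k$, so $\cM$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
The set $\cA(0)$ is a closed subspace of $\cH$, and $\cA(x)=z_0+\cA(0)$ for any $z_0\in\cA(x)$. For $h\in\cA(0)$,
\[
J(h)=\|h\|_\cH^2+\ip{(\bar Q-I)\cM h}{\cM h}_{\LL^2}=\ip{(I+\mathcal C)h}{h}_\cH,
\]
where $\mathcal C$ is a compact self-adjoint operator on $\cA(0)$, by Lemma \ref{compact}. For some $b\in\cA(0)$,
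\[
J(z_0+h)=J(z_0)+2\ip{b}{h}_\cH+\ip{(I+\mathcal C)h}{h}_\cH.
\]
If this is bounded below, then $I+\mathcal C\ge0$ and $b\perp\ker(I+\mathcal C)$. By the Fredholm alternative, $(I+\mathcal C)h=-b$ has a solution, and $z_0+h$ is optimal.

If $\bar Q\ge0$, then $J\ge\cE\ge0$, so $V(x)$ is finite whenever $\cA(x)\ne\emptyset$. The difference $h$ of two minimizers satisfies $J(h)=0$. Hence $\cE(h)=0$, and the control of $h$ vanishes because $R>0$.
\end{proof}

\section{Extended Lagrange multiplier method}\label{s4}

In this section we solve Problem 1. Let $\cH_0$ be the closed subspace of $\cH$ on which $x=0$ and $\al=0$. Note that $\ip{z}{h}_\cH=\cE(z,h)$ for $z\in\cH$ and $h\in\cH_0$.

\begin{proof}[Proof of Lemma \ref{relaxed}]
By (H3), the projection $(x,\al,u)\mapsto(x,\al)$ is a bounded bijection from $\cH_0^\perp$ onto $\RR^n\times\LL^2$. Let $\mathcal S$ be its inverse, which is bounded. The candidates in Problem 1 form the set $\mathcal S(x,\al)+\cH_0$. A candidate $z$ is a minimizer if and only if
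\begin{equation}\label{FOC}
\cE(z,h)+\ip{\la}{\cM h}_{\LL^2}=0\qquad\text{for all }h\in\cH_0.
\end{equation}
Thus the unique minimizer is $z(x,\al,\la)=\mathcal S(x,\al)-(\cM|_{\cH_0})^*\la$.
\end{proof}

The proof also shows that
\begin{equation}\label{orth}
z(x,\al,0)\in\cH_0^\perp,\qquad z(0,0,\la)\in\cH_0.
\end{equation}

For the Riccati equation we use the following result of Tang \cite[Theorem 5.3]{Tang}. \emph{If $A,B,C,D,Q,R,G$ are uniformly bounded, $Q,G\ge0$ and $R\ge\delta I$ for a constant $\delta>0$, then (\ref{SRE}) has a solution with $\Sigma\ge0$ uniformly bounded and $\EE\int_0^T|\Psi|^2ds<\infty$.}

A \emph{homogeneous pair} on a stochastic interval $[\theta,\tau]$ is a pair $(X,u)$ that satisfies the SDE in (\ref{frozen}) there with $\al=0$, where $u\in\Lloc$ and $X(\theta)$ is $\cF_\theta$-measurable. We write $c=\ip{QX}{X}+\ip{Ru}{u}$ for its running cost, and $\EE_\theta=\EE[\,\cdot\,|\cF_\theta]$. If $\Sigma$ satisfies the differential equation in (\ref{SRE}) on that interval, It\^o's formula gives
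\begin{equation}\label{square}
d\ip{\Sigma X}{X}+c\,ds=\ip{\Lambda(u-\Theta X)}{u-\Theta X}ds+dM
\end{equation}
with a continuous local martingale $M$.

\begin{proof}[Proof of Lemma \ref{riccati}]
Suppose that (\ref{SRE}) has a solution. Localization in (\ref{square}) and Fatou's lemma give, for every $u\in\Lloc$,
\begin{equation}\label{upper}
\cE(x,0,u)\le\ip{\Sigma(0)x}{x}+\EE\int_0^T\ip{\Lambda(u-\Theta X)}{u-\Theta X}ds.
\end{equation}
So (H4) holds with $\Theta_0=\Theta$. From now on we assume (H4).

\emph{Step 1: localization.}
Let $\Phi_0$ be the fundamental matrix of the homogeneous equation under the feedback $\Theta_0$, and put
\[
\Sigma^0(t)=(\Phi_0(t)^\top)^{-1}\EE_t\Big[\Phi_0(T)^\top G\Phi_0(T)+\int_t^T\Phi_0^\top(Q+\Theta_0^\top R\Theta_0)\Phi_0\,ds\Big]\Phi_0(t)^{-1}.
\]
By (H4), this is a finite continuous process with $\Sigma^0(T)=G$. For a stopping time $\theta$, the conditional cost of using $\Theta_0$ from $X(\theta)=y$ is $\ip{\Sigma^0(\theta)y}{y}$. For $k>|\Sigma^0(0)|$ put
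\[
\tau_k=\sigma_k\wedge\inf\{t:|\Sigma^0(t)|>k\}.
\]
This sequence is exhaustive.

Let $H\ge0$ be a bounded $\cF_{\tau_k}$-measurable matrix. After $\tau_k$, replace $A,B,C,D,Q$ by $0$ and $R$ by $I$, and apply Tang's theorem with terminal value $H$. The resulting solution is a martingale after $\tau_k$. We therefore obtain a bounded solution of the Riccati differential equation on $[0,\tau_k]$ with value $H$ at $\tau_k$.

\emph{Step 2: comparison.}
Let $S$ be a bounded solution on $[0,\tau_k]$, and let $\theta\le\tau_k$ be a stopping time. Every homogeneous pair on $[\theta,\tau_k]$ satisfies
\begin{equation}\label{sub}
\ip{SX}{X}(\theta)\le\EE_\theta\Big[\int_\theta^{\tau_k}c\,ds+\ip{SX}{X}(\tau_k)\Big].
\end{equation}
To prove this, we may restrict to an event in $\cF_\theta$ on which $X(\theta)$ and the right side are bounded. Then $u$ is square integrable on $[\theta,\tau_k]\times\Omega$, so $\sup_{[\theta,\tau_k]}|X|^2$ is integrable. By (\ref{square}), $\ip{SX}{X}+\int_\theta^\cdot c\,ds$ is a local submartingale. It has an integrable majorant, and (\ref{sub}) follows.

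Now let $S'$ be any solution on $[0,\tau_k]$, bounded or not, and use its own feedback. By (\ref{square}), $\ip{S'X}{X}+\int_\theta^\cdot c\,ds$ is a nonnegative local martingale. Hence
\begin{equation}\label{super}
\ip{S'X}{X}(\theta)\ge\EE_\theta\Big[\int_\theta^{\tau_k}c\,ds+\ip{S'X}{X}(\tau_k)\Big].
\end{equation}
Applying (\ref{sub}) to the same pair, we see that $S(\tau_k)\le S'(\tau_k)$ implies $S\le S'$ on $[0,\tau_k]$.

\emph{Step 3: the monotone limit.}
The matrix $G1_{\{\tau_k=T\}}$ is $\cF_{\tau_k}$-measurable and bounded by $k$. Let $\Sigma_k$ be the bounded solution on $[0,\tau_k]$ with this terminal value. Since $\Sigma_{k+1}(\tau_k)\ge G1_{\{\tau_k=T\}}$, Step 2 gives $\Sigma_k\le\Sigma_{k+1}$ on $[0,\tau_k]$. Using the feedback $\Theta_0$ in (\ref{sub}) gives $\Sigma_k\le\Sigma^0$ there.

Fix $j$. The increasing limit $H=\lim_k\Sigma_k(\tau_j)$ is bounded by $j$. Let $S_j$ be the bounded solution on $[0,\tau_j]$ with terminal value $H$. We claim that
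\begin{equation}\label{limit}
\Sigma_k(\theta)\uparrow S_j(\theta)\quad\text{a.s., for every stopping time }\theta\le\tau_j.
\end{equation}
By Step 2, $\Sigma_k(\theta)\le S_j(\theta)$ for $k\ge j$. Fix $y\in\RR^n$ and put $a=\lim_k\EE\ip{\Sigma_k(\theta)y}{y}\le j|y|^2$. For square integrable controls on $[\theta,\tau_j]$, with $X(\theta)=y$, define
\[
I_l(u)=\EE\Big[\int_\theta^{\tau_j}c\,ds+\ip{\Sigma_lX}{X}(\tau_j)\Big],\qquad l\ge j.
\]
These functionals are convex and continuous, and they increase with $l$. Let $u_k$ be the control generated by the feedback of $\Sigma_k$. By (\ref{super}) on $[\theta,\tau_j]$, the sequence $(u_k)$ is bounded in $L^2$, and $I_l(u_k)\le I_k(u_k)\le a$ for $k\ge l$. A weak cluster point $u$ therefore satisfies $I_l(u)\le a$ for all $l$. Let $l\to\infty$ and apply (\ref{sub}) to $S_j$. This gives $\EE\ip{S_j(\theta)y}{y}\le a$, and (\ref{limit}) follows.

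\emph{Step 4: conclusion.}
By (\ref{limit}) and continuity, $S_{j+1}=S_j$ on $[0,\tau_j]$. Their martingale parts then agree as well. Since $(\tau_j)$ is exhaustive, the $S_j$ define a solution $(\Sigma,\Psi)$ of (\ref{SRE}). By Step 2, every solution dominates every $\Sigma_k$ on $[0,\tau_k]$, so $\Sigma$ is minimal.

Take a homogeneous pair on $[0,T]$ and a stopping time $\theta\le T$. Apply (\ref{sub}) to $\Sigma_k$ at $\theta\wedge\tau_j$, bound the right side by the conditional cost up to $T$, and let $k\to\infty$. On $\{\theta\le\tau_j\}$ for every $j$, and hence almost surely, we obtain
\begin{equation}\label{classD}
\ip{\Sigma X}{X}(\theta)\le\EE_\theta\Big[\int_\theta^Tc\,ds+\ip{GX(T)}{X(T)}\Big].
\end{equation}
The case $\theta=0$ and (\ref{upper}) give $\ip{\Sigma(0)x}{x}=\min_u\cE(x,0,u)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{feedback}]
\emph{Step 1: the equation for $\phi$.}
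Write $X=X^z$ and $q=QX+\Theta^\top Ru+\la$. For $y\in\RR^n$, (\ref{upper}) shows that $(y,0,\Theta\Phi y)\in\cH$. The state of this triple is $\Phi y$, and
\[
\ip{\Phi y}{q}=\ip{Q\Phi y}{X}+\ip{R\Theta\Phi y}{u}+\ip{\Phi y}{\la}.
\]
By the Cauchy--Schwarz inequality and (H2), the variables $\int_0^T|\Phi^\top q|ds$ and $|\Phi(T)^\top GX(T)|$ are integrable. So (\ref{phi}) is well defined.

Put $Y=\Sigma X+\phi$. Then $Y(T)=GX(T)$, and $\Phi^\top Y+\int_0^\cdot\Phi^\top q\,ds$ is a martingale. Martingale representation and It\^o's formula give $Z\in\Lloc$ with
\begin{equation}\label{Y}
dY=-[\widehat A^\top Y+\widehat C^\top Z+q]\,ds+Z\,dW.
\end{equation}

Next, the bracket in (\ref{SRE}) equals
\[
\Sigma\widehat A+\widehat A^\top\Sigma+\Psi\widehat C+\widehat C^\top\Psi+\widehat C^\top\Sigma\widehat C+Q+\Theta^\top R\Theta.
\]
With $Z_1=\Psi X+\Sigma(CX+Du+C_1\al)$, It\^o's formula therefore gives
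\begin{equation}\label{SX}
d(\Sigma X)=-\big[\widehat A^\top\Sigma X+\widehat C^\top Z_1+QX+\Theta^\top Ru-\widehat Q\al\big]ds+Z_1\,dW.
\end{equation}
In this computation $u-\Theta X$ appears with the coefficient
\[
\Sigma B+\Psi D+\widehat C^\top\Sigma D+\Theta^\top R=L^\top+\Theta^\top\Lambda=0.
\]
Subtracting (\ref{SX}) from (\ref{Y}) proves (\ref{BSDE}), with $\psi=Z-Z_1$.

\emph{Step 2: independence of $(x,u)$.}
Two choices of $z$ differ by a triple $(x',0,u')\in\cH$. Let $X'$ be its state. By (\ref{SX}) with $\al=0$,
\[
N=\Phi^\top\Sigma X'+\int_0^\cdot\Phi^\top(QX'+\Theta^\top Ru')\,ds
\]
is a local martingale. The integral term has integrable variation, as in Step 1. Also
\[
2|\ip{\Sigma\Phi y}{X'}|\le\ip{\Sigma\Phi y}{\Phi y}+\ip{\Sigma X'}{X'}.
\]
By (\ref{classD}), the values of the right side at stopping times are uniformly integrable. Hence $N$ is a martingale. The identity $N(t)=\EE_tN(T)$ says that the two choices give the same $\phi$.

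\emph{Step 3: stationarity.}
Now choose $z=z(x,\al,\la)$. Put $g=Ru+B^\top Y+D^\top Z$ and $w=\Lambda^{-1}g$. Both belong to $\Lloc$. Let
\[
d\xi=(\widehat A\xi+Bw)\,ds+(\widehat C\xi+Dw)\,dW,\qquad\xi(0)=0.
\]
By (\ref{Y}), there is a continuous local martingale $M$ with $M(0)=0$ such that
\begin{equation}\label{dual}
\ip{Y(t)}{\xi(t)}+\int_0^t\big(\ip{q}{\xi}+\ip{Ru}{w}\big)ds=\int_0^t\ip{g}{w}ds+M(t).
\end{equation}
Let $\theta$ run through an exhaustive sequence such that $M$, $\Phi^{-1}\xi$ and $\int_0^\cdot\ip gw ds$ are bounded on $[0,\theta]$. Let $h=(0,0,v)$ be generated by the rule $v=\Theta X^h+w1_{[0,\theta]}$. Since $\ip{\Lambda w}{w}=\ip gw$, (\ref{upper}) gives $h\in\cH_0$.

The state $X^h$ equals $\xi$ on $[0,\theta]$. After $\theta$ it equals $\Phi\eta$, where $\eta=\Phi(\theta)^{-1}\xi(\theta)$ is bounded and $\cF_\theta$-measurable. Thus (\ref{FOC}) reads
\[
0=\EE\Big[\int_0^\theta\big(\ip q\xi+\ip{Ru}{w}\big)ds+\Big\langle\Phi(T)^\top GX(T)+\int_\theta^T\Phi^\top q\,ds,\ \eta\Big\rangle\Big].
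\]
Conditioning on $\cF_\theta$ replaces the last term by $\ip{Y(\theta)}{\xi(\theta)}$. By (\ref{dual}), $\EE\int_0^\theta\ip{g}{\Lambda^{-1}g}ds=0$. Hence $g=0$.

The bracket in (\ref{Y}) equals $A^\top Y+C^\top Z+QX+\la+\Theta^\top g$, so (\ref{FBSDE}) holds. Finally, substituting $Y=\Sigma X+\phi$ and $Z=Z_1+\psi$ gives
\[
0=g=\Lambda u+LX+B^\top\phi+D^\top\psi+D^\top\Sigma C_1\al,
\]
which is (\ref{u}).
\end{proof}

\section{Optimal mean-field}\label{s5}

Let $\cH_1$ be the closed subspace of triples $h=(0,\be,v)\in\cH$, and define
\[
\Gamma:\cH_1\to\LL^2,\qquad\Gamma h=\be-\cM h.
\]
Its kernel is $\cA(0)$.

\begin{lemma}\label{KKT}
Assume (H1)--(H3). The range of $\Gamma$ is closed. For $z=(x,\al,u)\in\cH$ and $\la\in\LL^2$, the identity
\begin{equation}\label{mult}
J(z,h)=\ip{\la}{\Gamma h}_{\LL^2}\qquad\text{for all }h\in\cH_1
\end{equation}
holds if and only if $z=z(x,\al,\la)$ and the second equation of (\ref{system}) holds.
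\end{lemma}

\begin{proof}
We have $\Gamma z(0,\be,0)=(I-\cL_2)\be$, and $\cL_2$ is compact by Lemmas \ref{compact} and \ref{relaxed}. So the range of $\Gamma$ contains a closed subspace of finite codimension. It is therefore closed.

Every element of $\cH_1$ is the sum of an element of $\cH_0$ and some $z(0,\be,0)$. For $h\in\cH_0$, the identity (\ref{mult}) is (\ref{FOC}), which means that $z=z(x,\al,\la)$. For this $z$ and $h=z(0,\be,0)$, (\ref{orth}) gives
\[
J(z,h)=\ip{\cN x+\cL_3\al}{\be}_{\LL^2},\qquad
\ip{\la}{\Gamma h}_{\LL^2}=\ip{\la-\cL_2^*\la}{\be}_{\LL^2}.
\]
Equality for all $\be$ is the second equation of (\ref{system}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The operators $\cL_1$ and $\cL_2$ are compact by Lemmas \ref{compact} and \ref{relaxed}. The operator of (\ref{system}), acting on $(\al,\la)$, is
\[
\begin{pmatrix}I&0\\-\cL_3&I\end{pmatrix}-\begin{pmatrix}\cL_2&\cL_1\\0&\cL_2^*\end{pmatrix}.
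\]
The first term is invertible and the second is compact. This proves (i).

Let $(\al,\la)$ solve (\ref{system}), and put $z=z(x,\al,\la)$. The first equation says that $z\in\cA(x)$. By Lemma \ref{KKT}, $J(z,h)=0$ for $h\in\cA(0)$, so $J(z+h)=J(z)+J(h)$. If $J\ge0$ on $\cA(0)$, then $z$ is optimal and $V(x)$ is finite.

Conversely, let $V(x)$ be finite. By Theorem \ref{exist}, $J\ge0$ on $\cA(0)$ and optimal pairs exist. Let $z=(x,\al,u)$ be any of them. The bounded functional $J(z,\cdot)$ on $\cH_1$ vanishes on $\ker\Gamma$. Since $\Gamma$ has closed range, $(\ker\Gamma)^\perp$ is the range of $\Gamma^*$. So (\ref{mult}) holds for some $\la\in\LL^2$. By Lemma \ref{KKT}, $z=z(x,\al,\la)$ and the second equation holds. The first equation holds because $\cM z=\al$. This proves the first statements of (ii) and (iii). The second statement of (ii) follows, since $\bar Q\ge0$ implies $J\ge0$.

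Let $\la'$ solve the first equation for the same $\al$. Then $\cL_1(\la'-\la)=0$. For $h=z(0,0,\la'-\la)$, (\ref{FOC}) gives
\[
\cE(h)=-\ip{\la'-\la}{\cL_1(\la'-\la)}_{\LL^2}=0.
\]
Hence $h=0$ and $z(x,\al,\la')=z(x,\al,\la)$. This completes (iii).

The first part of (iv) follows from (iii) and Lemma \ref{feedback}. For the value, take $h=z-z(x,0,0)$ in (\ref{mult}). Then $\Gamma h=\cP x$, and (\ref{orth}) gives
\[
J(z)=J\big(z,z(x,0,0)\big)+\ip{\la}{\cP x}_{\LL^2}
=\cE\big(z(x,0,0)\big)+\ip{\cN x}{\al}_{\LL^2}+\ip{\cP x}{\la}_{\LL^2}.
\]
By Lemma \ref{riccati}, $\cE(z(x,0,0))=\ip{\Sigma(0)x}{x}$.
\end{proof}

The closed range argument has a converse. Let $\ell$ be a bounded linear functional on $\cH_1$, and let $z$ minimize $J+2\ell$ on $\cA(0)$. Call $\la\in\LL^2$ a \emph{multiplier} of $(\ell,z)$ if $J(z,h)+\ell(h)=\ip{\la}{\Gamma h}_{\LL^2}$ for all $h\in\cH_1$.

\begin{proposition}\label{necessary}
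Assume (H1), (H2) and $\bar Q\ge0$. The following are equivalent.
\begin{itemize}
\item[(i)] The functions $\al$ such that $(0,\al,u)\in\cH$ for some $u$ form a subspace of finite codimension in $\LL^2$.
\item[(ii)] For every $(\ell,z)$ as above, the multipliers form a nonempty affine space of finite dimension.
\end{itemize}
\end{proposition}

\begin{proof}
The subspace in (i) is the range of $\Gamma+\cM$ on $\cH_1$. An operator range of finite codimension is closed, and having such a range is preserved by compact perturbations. So (i) holds if and only if $\Gamma$ has closed range and $\dim\ker\Gamma^*<\infty$.

The functionals $J(z,\cdot)+\ell$ vanish on $\ker\Gamma$. Every bounded functional that vanishes on $\ker\Gamma$ arises in this way, with $z=0$. So (ii) says that the range of $\Gamma^*$ is $(\ker\Gamma)^\perp$ and that $\dim\ker\Gamma^*<\infty$. The closed range theorem finishes the proof.
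\end{proof}

\section{Sufficient conditions and counterexamples}\label{s6}

We begin with a moment estimate of a standard type.

\begin{lemma}\label{moment}
Let $dX=(\widetilde AX+f)\,ds+(CX+g)\,dW$ and $X(0)=x$. Assume that $\widetilde A$ and $C$ are pathwise bounded, $\int_0^T|f|ds<\infty$ a.s., and $g\in\Lloc$. Let $\gamma\ge0$ be a pathwise bounded progressively measurable process with $\ip{\widetilde Ay}{y}+5|Cy|^2\le\gamma|y|^2$ for all $y$. Then, for $0<p<6$,
\[
\EE\sup_{t\le T}\Big|e^{-\int_0^t\gamma\,ds}X(t)\Big|^p
\le K_p\,\EE\Big(|x|+\int_0^T|f|\,ds+\Big(\int_0^T|g|^2ds\Big)^{1/2}\Big)^p.
\]
\end{lemma}

\begin{proof}
Put $\widetilde X=e^{-\int_0^\cdot\gamma ds}X$ and $S=\sup_t|\widetilde X(t)|$. By stopping and monotone convergence, we may assume that $S$ is bounded. By It\^o's formula, the drift of $|\widetilde X|^6$ is at most
\[
6|\widetilde X|^4\Big(\ip{(\widetilde A-\gamma I)\widetilde X}{\widetilde X}+|\widetilde X||f|+5|C\widetilde X|^2+5|g|^2\Big).
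\]
So $\EE|\widetilde X(\theta)|^6\le\EE U(\theta)$ for every stopping time $\theta\le T$, where
\[
U(t)=|x|^6+\int_0^t\big(6|\widetilde X|^5|f|+30|\widetilde X|^4|g|^2\big)ds.
\]
Lenglart's inequality \cite[Proposition IV.4.7]{RY} then gives $\EE S^{6r}\le\frac{2-r}{1-r}\EE U(T)^r$ for $0<r<1$. With $r=p/6$,
\[
\EE S^p\le K\,\EE\Big(|x|^6+S^5\int_0^T|f|\,ds+S^4\int_0^T|g|^2ds\Big)^{p/6}.
\]
Young's inequality absorbs the powers of $S$ into the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{classes}]
\emph{Step 1: condition (H2).}
Let $z\in\cH$. In cases (a) and (b) we use Lemma \ref{moment} with $\widetilde A=A$, $\gamma=\kappa$, $f=Bu+A_1\al$ and $g=Du+C_1\al$.

In case (a), $\kappa$ is bounded and $\EE\int_0^T|u|^2ds<\infty$. Hence $\EE\int_0^T(|f|+|g|^2)ds<\infty$, and the lemma with $p=1$ gives $\EE\sup|X^z|<\infty$.

In case (b), $\int_0^T|u|^2ds\le\|R^{-1}\|_\infty\int_0^T\ip{Ru}{u}ds$. By H\"older's inequality, the right side in Lemma \ref{moment} is finite for $p=3/2$. Since $\exp\int_0^T\kappa\,ds$ has all moments, we again get $\EE\sup|X^z|<\infty$.

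In case (c), $\EE\|X^z\|\le(\EE\|Q^{-1}\|_\infty)^{1/2}\cE(z)^{1/2}$.

\emph{Step 2: conditions (H3) and (H4).}
Take $\Theta_0=0$ in cases (a) and (b). In case (c) take
\[
\Theta_0=-B^\top(BB^\top)^{-1}(A+5C^\top C).
\]
Let $z^0(x,\al)$ be the triple generated by $u=\Theta_0X$ in (\ref{frozen}). We show that it belongs to $\cH$, using Lemma \ref{moment} with $f=A_1\al$ and $g=C_1\al$.

In case (a), the choice $p=2$ gives $\EE\sup|X|^2<\infty$. In case (b), the choice $p=5$ and H\"older's inequality give $\EE\sup|X|^4<\infty$. In case (c) we have $\widetilde A=-5C^\top C$, so we may take $\gamma=0$, and $p=4$ gives $\EE\sup|X|^4<\infty$. In each case
\[
\cE(z^0(x,\al))\le\EE\Big[\big(T\|Q+\Theta_0^\top R\Theta_0\|_\infty+|G|\big)\sup_t|X(t)|^2\Big]<\infty.
\]
This proves (H3) and (H4).

\emph{Step 3: admissible pairs.}
By (\ref{local}), the triples in $\cH$ with $u=\Theta_0X^z$ form a closed subspace. The projection to $(x,\al)$ maps it bijectively onto $\RR^n\times\LL^2$, so $z^0$ is a bounded linear map. Hence $\cK\al=\cM z^0(0,\al)$ is compact. It is also causal: the restriction of $\cK\al$ to $[0,t]$ depends only on the restriction of $\al$ to $[0,t]$.

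The usual argument for Volterra operators shows that $I-\cK$ is injective. Suppose that $\al=\cK\al\neq0$. Let $t_0<T$ be the largest time such that $\al=0$ a.e.\ on $[0,t_0]$, and let $\Pi_\ep$ be multiplication by $1_{[t_0,t_0+\ep]}$. Causality gives $\Pi_\ep\al=\Pi_\ep\cK\Pi_\ep\al$. Compactness gives $\Pi_\ep\cK\to0$ in operator norm as $\ep\to0$. So $\Pi_\ep\al=0$ for small $\ep$, which contradicts the choice of $t_0$.

By the Fredholm alternative, $I-\cK$ is invertible. For $\al=(I-\cK)^{-1}\cM z^0(x,0)$ we obtain $z^0(x,\al)\in\cA(x)$. Also $\Gamma z^0(0,\be)=(I-\cK)\be$, so $\Gamma$ is onto.

\emph{Step 4: uniqueness.}
Let $\bar Q\ge0$. By Theorem \ref{main}(ii), system (\ref{system}) is solvable. Let $(\al,\la)$ solve it for $x=0$. Then $z=z(0,\al,\la)$ is optimal in $\cA(0)$, so $\cE(z)=0$ and its control vanishes. In cases (a) and (b) this gives $\al=\cK\al$. In case (c) it gives $X^z=0$, because $Q>0$. In all cases $\al=0$ and $z=0$. Now (\ref{mult}) gives $\Gamma^*\la=0$, so $\la=0$.
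\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Choose a function $\zeta\ge0$ of $W(1)$ such that $\EE\zeta^2=\infty$ and $\EE\zeta^p<\infty$ for all $p\in[1,2)$. Coefficients that are not mentioned are zero. In both examples (H1) holds, and (H4) holds with $\Theta_0=0$.

(i) Take $B=\zeta1_{(1,2]}$ and $R=Q_1=1$. Condition (H3) holds with $u=0$. Every admissible state equals $1$ on $[0,1]$, so $J\ge1$. Equality would force $u=0$, but then $X\equiv1$ and $J=2$.

It remains to show that $V(1)=1$. Put $\zeta_k=\zeta1_{\{\zeta\le k\}}$ and $m_k=\EE\zeta_k^2$, so that $m_k\to\infty$. For $0<\ep<1$ and large $k$, use
\[
u=-\frac{\zeta_k}{\ep m_k}1_{(1,1+\ep]}.
\]
The state is bounded. Its mean decreases linearly from $1$ to $0$ on $[1,1+\ep]$ and vanishes afterwards. Thus $J\le1+\ep+(\ep m_k)^{-1}$. Let $k\to\infty$ and then $\ep\to0$.

(ii) Take $A_1=\zeta1_{(1,2]}$ and $B=Q=R=1$. Condition (H2) holds because $Q=1$. For $t\ge1$,
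\[
X^z(t)=x+\int_0^tu\,ds+\zeta\int_1^t\al\,ds.
\]
If $z\in\cH$, then $X^z(t)$ and $\int_0^tu\,ds$ are square integrable for a.e.\ $t$. Since $\EE\zeta^2=\infty$, this forces $\al=0$ a.e.\ on $[1,2]$. So $\cA(1)$ consists of the pairs with $u$ square integrable, $X=1+\int_0^\cdot u\,ds$, and $\EE X=0$ on $[1,2]$.

By Jensen's inequality, an optimal pair is deterministic. Minimizing $\int_0^1(X^2+\dot X^2)ds$ with $X(0)=1$ and $X(1)=0$ gives the unique optimal pair
\[
X^*(t)=\frac{\sinh(1-t)}{\sinh1}1_{[0,1]}(t),\qquad u^*(t)=-\frac{\cosh(1-t)}{\sinh1}1_{[0,1]}(t).
\]
Suppose that $u^*$ solves Problem 1 for some $(\al,\la)$. Then $A_1\al=0$, so the state is $X^*$. Taking deterministic variations in (\ref{FOC}) gives $u^*(t)=-\int_t^2(X^*+\la)\,ds$ for a.e.\ $t$. This is impossible, because $u^*$ jumps at $t=1$.

If $\zeta1_{(1,2]}$ is placed in $C_1$ instead, the last term of $X^z(t)$ is $\zeta\int_1^t\al\,dW$. The two factors are independent, so square integrability again forces $\al=0$ on $[1,2]$. The rest of the argument is unchanged.
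\end{proof}

\begin{remark}
Under (H1)--(H3) alone, (\ref{system}) can be unsolvable, even when $\bar Q=0$. Take $n=2$, $m=1$, $T=2$, $R=1$, and
\[
A=-A_1=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix}1_{[0,1]},\qquad G=e^{(W(2)-W(1))^2}I,
\]
with the other coefficients zero. Then $X^z(2)$ is $\cF_1$-measurable, while $G$ is independent of $\cF_1$ and not integrable. So $z\in\cH$ if and only if $u$ is square integrable and $X^z(2)=0$. Condition (H2) is clear, and (H3) follows from controllability on $[0,1]$. For an admissible pair, the first component of $\EE X$ is constant. Hence $\cA(x)=\emptyset$ whenever the first component of $x$ is nonzero.
\end{remark}

\section{Conclusion}\label{s7}

The extended Lagrange multiplier method does not require uniformly bounded coefficients. Under the pathwise assumption (H1), integrability of the states of finite cost makes the mean a compact function of the trajectory. If the frozen problems also have finite cost, this compactness yields the multiplier and reduces the mean-field coupling to the Fredholm system (\ref{system}). When a linear feedback of finite cost exists, the frozen problems are solved by the minimal solution of the Riccati equation.

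We have kept the model of \cite{XX}. Jumps, terms in $\EE u$, terminal mean-field costs, and feedback laws independent of the initial state are studied for bounded data in \cite{TX,SXZ,WY}, and are not treated here. Terms in $\EE u$ would need an additional argument, because the map $u\mapsto\EE u$ is not compact in general.

\end{document}
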